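\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Class}{\mathcal{W}}

\title{\bf Goodness-of-fit tests with product kernels:\\
a sharp threshold for the Gaussian limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted quadratic goodness-of-fit statistics in $d$ dimensions are studied
for a class of product kernels that includes the diaphony and the Gaussian
kernel. It is shown that the standardized null distribution at infinite sample
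size lies within $16\exp(-c\,d\,\ell^{2\alpha})$ of the Gaussian in total
variation. Here $\alpha\le2$ is the order of the kernel at the origin, and the
normalized weighted density $w$ is assumed to satisfy $\int w^2\le\ell^{-d}$
with $\ell\le1$, together with a first-moment bound if the space is $\R^d$.
Nothing is assumed about the dependence between the coordinates. The exponent
is optimal up to the constant $c$, so that the Gaussian limit holds throughout
this class if and only if $d\,\ell^{2\alpha}\to\infty$.
\end{abstract}

\section{Introduction}
A goodness-of-fit (GOF) statistic can only be used if one knows how it is
distributed when the data follow the hypothesized probability density function
(PDF) $P$. In many dimensions this \emph{test-distribution} (TD) generally
depends on $P$ in an intractable way. It is therefore useful to know when it
is close to a Gaussian, whatever $P$ may be.

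Van Hameren \cite{vH} obtained such a result for quadratic statistics on the
unit cube, which are built from a kernel $k$ and a weight function $Q$. Suppose
that the largest eigenvalue of $k$ becomes negligible against the root of the
sum of its squared eigenvalues as the dimension $d$ grows. He showed that the
asymptotic TD then becomes Gaussian if $Q=1/\sqrt P$, and gave the diaphony, a
product kernel, as his example. The argument needs $Q^2P$ to be constant on the
whole cube. It thus allows a single weight, and it requires $P>0$ almost
everywhere.

For $Q=1$ the statistic is now known as the maximum mean discrepancy
\cite{Gretton}. The general limit theorems that apply to it
\cite{Hall,deJong,GaoShao,Huang} reduce Gaussianity to spectral or moment
conditions, which remain to be verified for the PDF at hand. Gaussian limits
have been established, for instance, for linear images of independent variables
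in high dimension \cite{YanZhang}, and for the Gaussian kernel with vanishing
bandwidth in fixed dimension \cite{LiYuan}. Another approach is to remove $P$
from the asymptotic TD by changing the statistic \cite{Khmaladze}.

We will see that, for the product kernels specified in section~\ref{sec:td},
neither a special weight nor a model for the dependence is needed. Let $w$ be
$Q^2P$ normalized to integral one, and suppose that $\int w^2\le\ell^{-d}$ with
$\ell\le1$. This says that $w$ effectively occupies at least the volume of a
cube of side $\ell$. On $\R^d$ we also bound the first moment of $w$. Over all
such pairs $(P,Q)$, the largest distance between the standardized asymptotic TD
and the Gaussian lies between
\[
  c\,\exp(-C\,d\,\ell^{2\alpha})\qquad\text{and}\qquad
  16\exp(-c\,d\,\ell^{2\alpha})
\]
(Theorem~\ref{thm:main}), where $\alpha=1$ for the diaphony and $\alpha=2$ for
the Gaussian kernel.

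For the diaphony statistic of \cite{vH}, the known result is the case $\ell=1$.
The Gaussian limit turns out to hold for all PDFs whose support has volume at
least $\ell^d$ precisely when $\ell\sqrt d\to\infty$. The support may thus be
super-exponentially small and of any shape, but it cannot be arbitrary. For the
Gaussian kernel with $Q=1$, over the PDFs with $\int P^2\le1$ and
$\int|x|^2P\le d$, we find that the critical bandwidth is $d^{1/4}$. For
diverging bandwidths below it we also find the exact constant in the exponent
of the worst-case eigenvalue ratio. Behind these results is an inequality that
holds for every finite measure (Theorem~\ref{thm:loc}).

\section{The structure of quadratic statistics}
Let $G$ be the line $\R$ or the circle $\T=\R/\mathbb Z$, and let $|t|$ be the
distance from $t\in G$ to $0$. The unit cube is identified with $\T^d$. All
Hilbert spaces are real and separable, and \emph{positive definite} is meant in
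the wide sense. Given a continuous, even, positive definite function
$\kappa:G\to\R$ with $\kappa(0)=1$ and $|\kappa(t)|<1$ for $t\ne0$, we write
\[
  k(x,y)=\prod_{j=1}^d\kappa(x_j-y_j)=\ip{\phi_x}{\phi_y}\;,
\]
with unit vectors $\phi_x$ in a Hilbert space. For independent data
$X_1,\dots,X_N$ with PDF $P$, the statistic of \cite{vH} is
\[
  T_N=N\,\Big\|\frac1N\sum_{i=1}^NQ(X_i)\phi_{X_i}-\bar\phi\,\Big\|^2\;,
  \qquad \bar\phi=\int Q(x)\phi_x\,P(x)\,dx\;.
\]
The weight $Q$ is any real function with $0<\int Q^2P<\infty$. Constant factors
drop out upon standardization, so we always scale $Q$ such that
\[
  w=Q^2P
\]
is a probability density. By the central limit theorem in Hilbert space, $T_N$
converges in law to $T_\infty=\sum_n\lambda_nZ_n^2$ as $N\to\infty$. Here the
$Z_n$ are independent standard Gaussians, and $\lambda_1\ge\lambda_2\ge\cdots$
are the eigenvalues of
\begin{equation}\label{Sigma}
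  \Sigma=\int\phi_x\otimes\phi_x\,w(x)\,dx-\bar\phi\otimes\bar\phi\;.
\end{equation}
This operator is non-zero, because no two of the $\phi_x$ are parallel. We put
\[
  E=\sum_n\lambda_n\;,\quad V=2\sum_n\lambda_n^2\;,\quad
  F=\frac{T_\infty-E}{\sqrt V}\;,\quad
  \eps=\frac{\lambda_1}{(\sum_n\lambda_n^2)^{1/2}}\;.
\]
The quantity of interest is the total variation distance
\[
  \Delta(P,Q)=\sup_{I\subset\R\ \mathrm{Borel}}
  |\Pr(F\in I)-\Pr(Z_1\in I)|\;.
\]

\subsection{Reduction to a ratio of norms}
Given a measure $\nu$, we denote by $\op{g}$ and $\hs{g}$ the operator norm and
the Hilbert--Schmidt norm of the integral operator with kernel $g$ on
$L^2(\nu)$. We shall often use that $\op{g}\le\hs{g}$, and that
$\op{g_1}\le\op{g_2}$ if $|g_1|\le g_2$ pointwise. Outside
section~\ref{sec:ker}, the measure is $d\nu=w\,dx$.

That the Gaussian limit is equivalent to $\eps\to0$ is known from \cite{vHKH}.
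We need the following standard quantitative form.

\begin{lemma}\label{lem:spec}
Let $\gamma=\op k/\hs k$. Then
\begin{gather}
  (1-\gamma^2)\hs k^2\le\sum_n\lambda_n^2\le\hs k^2\;,\qquad
  \eps\le\sqrt2\,\gamma\;,\label{spec1}\\
  |\Ex e^{iF}|\ge e^{-1/2}(1+\eps^4/6)\;,\qquad
  \eps^4/20\le\Delta\le4\gamma\;.\label{spec2}
\end{gather}
\end{lemma}

\begin{proof}
The first term of (\ref{Sigma}) has the same non-zero eigenvalues
$\mu_1\ge\mu_2\ge\cdots$ as $k$ on $L^2(\nu)$. The second has rank one, so that
$\mu_n\ge\lambda_n\ge\mu_{n+1}$, as in \cite{vH}. This gives the bounds on
$\sum\lambda_n^2$, and
$\eps^2\le\min\{1,\gamma^2/(1-\gamma^2)\}\le2\gamma^2$.

Write $F=\sum\beta_n(Z_n^2-1)$, with $2\sum\beta_n^2=1$ and
$2\beta_1^2=\eps^2$. For this variable the Malliavin--Stein bound of \cite{NP}
reads $\Delta\le2\,\Ex|1-2\sum\beta_n^2Z_n^2|$. Hence
$\Delta\le2(8\sum\beta_n^4)^{1/2}\le4\beta_1\le4\gamma$.

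Finally, put $x_n=4\beta_n^2$, so that $\sum x_n=2$. Since
$x-\log(1+x)\ge x^2/6$ on $[0,2]$,
\[
  \log|\Ex e^{iF}|=-\tfrac14\sum_n\log(1+x_n)
  \ge-\tfrac12+\tfrac1{24}x_1^2=-\tfrac12+\tfrac16\eps^4\;.
\]
The lower bound on $\Delta$ follows from $|\Ex e^{iF}-e^{-1/2}|\le2\Delta$.
\end{proof}

\subsection{Difficulty for general weights}
If $w=1$ on $\T^d$, the eigenfunctions of $k$ are the Fourier modes and $\gamma$
is explicit. For general $w$ we know neither the eigenfunctions nor the
eigenvalues, and the spectrum of $k$ at $w=1$ is not enough to decide the
question. Consider, for example, a non-product kernel with many orthonormal
modes of equal weight, all but two of which vanish on one half of the cube. It
satisfies the spectral condition of \cite{vH}, yet for a PDF living on that
half $T_\infty$ has at most two terms. We must therefore use more of the
structure of $k$, and compare $\op k$ with $\hs k$ without calculating either.

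\section{Kernels with a Gaussian factor}\label{sec:ker}
In this section $\nu$ is an arbitrary finite Borel measure on a separable
metric space $\Omega$.

\subsection{Widening the Gaussian factor}
Trivially $\op k\le\hs k$. The next lemma says that a Gaussian factor of the
kernel on the left may be widened, at a cost that is only of \emph{second}
order in the amount of widening.

\begin{lemma}\label{lem:widen}
Let $g$ be a bounded, continuous, positive definite kernel on $\Omega$, and let
$\Phi$ be a continuous map from $\Omega$ to a Hilbert space. For a
Hilbert--Schmidt operator $\Theta\ge0$ on that space with norm less than $1$,
put
\[
  k_\Theta(x,y)=g(x,y)\exp\Big(-\tfrac12
  \big\langle\Phi(x)-\Phi(y),(1-\Theta)(\Phi(x)-\Phi(y))\big\rangle\Big)\;.
\]
Then
\[
  \op{k_\Theta}\le\det(1-\Theta^2)^{-1/2}\,\hs{k_0}\;.
\]
\end{lemma}

The proof writes a quartic expression in a vector $\psi$ as the expectation of
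a contraction in $\psi\otimes\psi$, a bound that survives tensor products. This
device is borrowed from the calculation of minimal R\'enyi entropies of bosonic
Gaussian channels \cite{GL,GLMSY}. No result from those papers is needed.

\begin{proof}
\emph{One mode.} Fix $0\le\theta<1$ and put
\[
  a=1-\theta\;,\qquad b=\frac{1-\theta}{1+\theta}\;,\qquad
  \Gamma=(1-\theta^2)^{-1/2}\;.
\]
We construct vectors $p_t$, $\chi_t$ and $W(s_1,s_2)$, depending continuously
on real parameters, and an operator $R$ of norm at most $1$, such that
\begin{gather}
  \ip{p_s}{p_t}=e^{-a(s-t)^2/2}\;,\qquad
  \ip{\chi_s}{\chi_t}=e^{-(s-t)^2}\;,\label{id1}\\
  \ip{W(s_1,s_2)}{\chi_t}=\ip{p_{s_1}}{p_t}\ip{p_{s_2}}{p_t}\;,\label{id2}\\
  \ip{W(s_1,s_2)}{W(s_3,s_4)}
  =\Gamma^2\,\ip{p_{s_1}\otimes p_{s_4}}{R\,(p_{s_3}\otimes p_{s_2})}\;.
  \label{id3}
\end{gather}
In the space of square-summable sequences, let
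$e(t)=(t^n/\sqrt{n!})_{n\ge0}$. These vectors span a dense subspace, and
$\ip{e(s)}{e(t)}=e^{st}$. The map
\[
  U:\;e(s)\otimes e(t)\longmapsto
  e\big((s+t)/\sqrt2\big)\otimes e\big((s-t)/\sqrt2\big)
\]
preserves inner products and extends to an isometry. The contraction
$\Lambda=\mathrm{diag}(b^n)$ maps $e(t)$ to $e(bt)$. We take
\[
  p_t=e^{-at^2/2}\,e(\sqrt a\,t)\;,\qquad R=U^*(1\otimes\Lambda)U\;.
\]
Let $v$ be the sequence with $v_{2n}=(\theta/2)^n\sqrt{(2n)!}/n!$ and
$v_{2n+1}=0$. Then $\ip{v}{e(t)}=e^{\theta t^2/2}$ and $\|v\|^2=\Gamma$. In
$L^2(\R)$, the functions $f_{\beta,m}(u)=(4\beta/\pi)^{1/4}e^{-2\beta(u-m)^2}$
satisfy
\[
  \ip{f_{\beta,m}}{f_{\beta,t}}=e^{-\beta(m-t)^2}\;,\qquad
  \ip{f_{b,m}}{f_{1,t}}=\Gamma^{-1/2}e^{-a(m-t)^2}\;.
\]
With $m=(s_1+s_2)/2$ and $\sigma=s_1-s_2$ we take
\[
  \chi_t=\Gamma^{-1/2}f_{1,t}\otimes v\;,\qquad
  W(s_1,s_2)=\Gamma\,e^{-(a+b\theta)\sigma^2/4}\,
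  f_{b,m}\otimes e\big(\sigma\sqrt{b/2}\big)\;.
\]
Now (\ref{id1}) is immediate, and both sides of (\ref{id2}) equal
$\exp(-a(m-t)^2-a\sigma^2/4)$. Let $m',\sigma'$ be defined from $s_3,s_4$ in
the same way. The two sides of (\ref{id3}) are $\Gamma^2$ times the
exponentials of
\[
  -b(m-m')^2-\tfrac14(a+b\theta)(\sigma^2+\sigma'^2)+\tfrac12b\,\sigma\sigma'
\]
and
\[
  \tfrac a2\Big(-\sum_is_i^2+(s_1+s_4)(s_3+s_2)+b(s_1-s_4)(s_3-s_2)\Big)\;.
\]
Since $b(1+\theta)=a$, $a(1+b)=2b$ and $a(1-b)=2b\theta$, both expressions
equal
\[
  -\tfrac a2\sum_is_i^2+b(s_1s_3+s_2s_4)+b\theta(s_1s_2+s_3s_4)\;.
\]

\emph{Finite rank.} Let $\Theta$ have non-zero eigenvalues
$\theta_1,\dots,\theta_n$, and let $t_1(x),\dots,t_n(x)$ be the coordinates of
$\Phi(x)$ along corresponding orthonormal eigenvectors. The Gaussian factor in
the remaining directions is positive definite. We absorb it in $g$ and write
$g(x,y)=\ip{q_x}{q_y}$.

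Let $p_x$, $\chi_x$, $W(x,y)$ and $R$ now be the tensor products of the
one-mode objects, where mode $i$ has parameter $\theta_i$ and is evaluated at
$t_i(x)$ and $t_i(y)$. Then $R$ is still a contraction, and (\ref{id2}) and
(\ref{id3}) hold with $\Gamma=\det(1-\Theta^2)^{-1/2}$. By (\ref{id1}), the
vectors $\xi_x=p_x\otimes q_x$ and $\zeta_x=\chi_x\otimes q_x\otimes q_x$
satisfy
\[
  \ip{\xi_x}{\xi_y}=k_\Theta(x,y)\;,\qquad
  \ip{\zeta_x}{\zeta_y}=k_0(x,y)^2\;.
\]
For a finite sum $\psi=\sum_ic_i\xi_{y_i}$, define
\[
  \Psi=\sum_{i,j}c_ic_j\,W(y_i,y_j)\otimes q_{y_i}\otimes q_{y_j}\;.
\]
By (\ref{id2}) we have $\ip{\Psi}{\zeta_x}=\ip{\psi}{\xi_x}^2$. By (\ref{id3}),
\begin{align*}
  \|\Psi\|^2&=\Gamma^2\sum_{i,j,i',j'}c_ic_jc_{i'}c_{j'}\,
  \ip{p_{y_i}\otimes p_{y_{j'}}}{R\,(p_{y_{i'}}\otimes p_{y_j})}\,
  \ip{q_{y_i}}{q_{y_{i'}}}\ip{q_{y_{j'}}}{q_{y_j}}\\
  &=\Gamma^2\,\ip{\psi\otimes\psi}{\tilde R\,(\psi\otimes\psi)}
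  \;\le\;\Gamma^2\|\psi\|^4\;,
\end{align*}
where $\tilde R$ acts as $R$ on the two $p$-factors and as the identity on the
two $q$-factors. Therefore
\[
  \int\ip{\psi}{\xi_x}^2d\nu(x)=\Big\langle\Psi,\int\zeta_x\,d\nu(x)\Big\rangle
  \le\Gamma\,\|\psi\|^2\,\hs{k_0}\;.
\]
The supremum of the left side over such $\psi$ of norm one is the norm of
$\int\xi_x\otimes\xi_x\,d\nu$, which is $\op{k_\Theta}$.

\emph{General case.} Truncate the spectral decomposition of $\Theta$. The
corresponding kernels are bounded by $|g|$ and converge pointwise to
$k_\Theta$, hence also in Hilbert--Schmidt norm.
\end{proof}

\subsection{From widening to localization}
Widening enlarges the kernel at distant pairs of points. If the kernel is
non-negative, Lemma~\ref{lem:widen} therefore limits what these pairs can
contribute to its operator norm. For rough kernels like the diaphony, however,
$\Phi$ has infinitely many components for each coordinate, and $\Theta$ cannot
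be a multiple of the identity. It has to be adapted to a location and a scale.

A subset $Y$ of a Hilbert space is called \emph{$M$-doubling} if every closed
ball of the metric space $Y$ is covered by $M$ closed balls of $Y$ with half
the radius.

\begin{lemma}\label{lem:net}
Let $Y$ be $M$-doubling, $z\in Y$ and $u>0$. There is an operator $0\le J\le1$
with $\mathrm{tr}\,J^2\le M^8$ such that, for all $x,y\in Y$,
\[
  \ip{x-y}{J(x-y)}\ge\frac u{64}
  \Big(\|x-y\|-\frac{u+\|x-z\|+\|y-z\|}{32}\Big)\;.
\]
\end{lemma}

\begin{proof}
For $i\ge0$, cover the ball of radius $2^iu$ around $z$ by $M^8$ balls of
radius $2^{i-8}u$, and let $\Pi_i$ be the orthogonal projection onto the linear
span of their centres. Put $J=\sum_{i\ge0}2^{-i-1}\Pi_i$. The bounds on $J$
follow from the triangle inequality.

Given $x$ and $y$, let $L=u+\|x-z\|+\|y-z\|$ and $s=L/64$, and choose $i\ge0$
with $L\le2^iu<2L$. Both points lie within $2^{i-8}u\le s/2$ of the range of
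$\Pi_i$, so that $p=\|\Pi_i(x-y)\|\ge\|x-y\|-s$. Using $p^2\ge4s(p-s)$, we find
\[
  \ip{x-y}{J(x-y)}\ge\frac u{4L}\,p^2\ge\frac u{64}(p-s)
  \ge\frac u{64}\big(\|x-y\|-2s\big)\;.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:loc}
Let $\varphi_1,\dots,\varphi_d$ be continuous maps from $\Omega$ to Hilbert
spaces, with $M$-doubling ranges, and put
\[
  D(x,y)=\frac1d\sum_{j=1}^d\|\varphi_j(x)-\varphi_j(y)\|\;.
\]
Let $k$ be a bounded, continuous, symmetric kernel such that
\[
  g(x,y)=|k(x,y)|\exp\Big(\tfrac12\sum_j\|\varphi_j(x)-\varphi_j(y)\|^2\Big)
\]
is positive definite. Then, for every finite measure $\nu$ and every
$0<r\le1$,
\[
  \op{\,|k|\one_{D>r}}\le3\exp\big(-2^{-20}M^{-8}\,d\,r^4\big)\,\hs k\;.
\]
\end{theorem}

\begin{proof}
The kernel $g$ is bounded, being positive definite with bounded diagonal. So
Lemma~\ref{lem:widen} applies with $\Phi=\bigoplus_j\varphi_j$ and $k_0=|k|$.
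Let $\Ball(z,s)$ denote the closed balls of the pseudo-metric $D$. Fix $u>0$
and put
\[
  \theta=2^{-9}M^{-8}\min(u^2,1)\;,\qquad \tau^3=\exp(-\theta du^2/512)\;.
\]

\emph{One ball.} Let $\Ball=\Ball(z,6u)$. Take $J_j$ from Lemma~\ref{lem:net}
for the range of $\varphi_j$, with centre $\varphi_j(z)$, and let
$\Theta=\theta\bigoplus_jJ_j$. Since $\theta\le1/2$,
\[
  \det(1-\Theta^2)^{-1/2}\le\exp(\mathrm{tr}\,\Theta^2)
  \le\exp(d\theta^2M^8)\le\exp(\theta du^2/512)\;.
\]
If $x,y\in\Ball$ and $D(x,y)>u$, summing Lemma~\ref{lem:net} over $j$ gives
\[
  \big\langle\Phi(x)-\Phi(y),\Theta(\Phi(x)-\Phi(y))\big\rangle
  \ge\frac{\theta du}{64}\Big(u-\frac{13u}{32}\Big)\ge\frac{\theta du^2}{128}\;.
\]
At these pairs $|k|\le e^{-\theta du^2/256}k_\Theta$, and $k_\Theta\ge0$
everywhere. Lemma~\ref{lem:widen} yields
\begin{equation}\label{oneball}
  \op{\,|k|\one_{\Ball\times\Ball}\one_{D>u}}\le\tau^3\hs k\;.
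\end{equation}

\emph{One scale.} Let $f\ge0$ be such that $d\mu=f^2d\nu$ is a probability
measure. We estimate
\[
  \iint_{u<D\le2u}|k(x,y)|\,f(x)f(y)\,d\nu(x)\,d\nu(y)\;.
\]
Call $x$ \emph{heavy} if $\mu(\Ball(x,2u))\ge\tau^2$. The pairs with $D\le2u$
in which $x$ is not heavy have $\mu\otimes\mu$-measure at most $\tau^2$. By the
Schwarz inequality, they contribute at most $\tau\hs k$.

Choose a maximal family of heavy points $z_i$ at mutual distances larger than
$4u$. The balls $\Ball(z_i,2u)$ are disjoint, so the family has at most
$\tau^{-2}$ members. If $x$ is heavy and $D(x,y)\le2u$, then $x$ and $y$ lie in
a common ball $\Ball(z_i,6u)$. By (\ref{oneball}), these pairs contribute at
most $\tau^{-2}\tau^3\hs k$. Taking the supremum over $f$, we obtain
\[
  \op{\,|k|\one_{u<D\le2u}}\le2\tau\hs k
  \le2\exp\big(-2^{-20}M^{-8}du^2\min(u^2,1)\big)\hs k\;.
\]

\emph{All scales.} Let $s=2^{-20}M^{-8}dr^4$. For $u=2^ir$ we have
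$u^2\min(u^2,1)\ge4^ir^4$. If $s\ge1$, the claim follows from
$2\sum_{i\ge0}e^{-4^is}\le3e^{-s}$. If $s<1$ it is trivial, since $3e^{-s}>1$.
\end{proof}

\section{Estimation of the asymptotic test-distribution}\label{sec:td}
We return to product kernels on $G^d$. The function $\kappa$ will be called
\emph{admissible of order} $\alpha\in(0,2]$ if there are a constant $A\ge1$ and
a map $\varphi$ from $G$ to a Hilbert space such that, for all $s,t\in G$,
\begin{equation}\label{adm1}
  1-\kappa(t)\le A|t|^\alpha\;,\qquad
  A^{-1}|s-t|^\alpha\le\|\varphi(s)-\varphi(t)\|^2\le A|s-t|^\alpha\;,
\end{equation}
and such that
\begin{equation}\label{adm2}
  |\kappa(s-t)|\exp\big(\tfrac12\|\varphi(s)-\varphi(t)\|^2\big)
  \quad\text{is positive definite.}
\end{equation}
These are one-dimensional conditions that do not involve $P$ or $Q$. They are
verified for the examples in section~\ref{sec:ex}.

Fix $B\ge1$. For $0<\ell\le1$, let $\Class_d(\ell)$ be the set of all pairs
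$(P,Q)$ on $G^d$ for which $w=Q^2P$ satisfies
\[
  \int w(x)^2\,dx\le\ell^{-d}\;,\qquad
  \int\sum_{j=1}^d|x_j|\,w(x)\,dx\le Bd\;.
\]
On $\T^d$ the second condition holds automatically.

\begin{theorem}\label{thm:main}
Let $\kappa$ be admissible of order $\alpha$. There are constants $c,C>0$,
depending only on $\kappa$ and $B$, such that for all $d\ge1$ and $0<\ell\le1$
\[
  c\,\exp(-C\,d\,\ell^{2\alpha})
  \le\sup_{(P,Q)\in\Class_d(\ell)}\Delta(P,Q)
  \le16\exp(-c\,d\,\ell^{2\alpha})\;.
\]
Given numbers $\ell_d\in(0,1]$, the variable $F$ converges in law to the
standard Gaussian for every sequence $(P_d,Q_d)\in\Class_d(\ell_d)$ if and only
if $d\,\ell_d^{2\alpha}\to\infty$. The lower bound and the necessity already
hold for $P$ uniform on $[0,1]\times[0,\ell]^{d-1}$ and $Q$ constant on this
box.
\end{theorem}

The proof occupies the next two subsections.

\subsection{Gaussian limits}
By (\ref{adm1}), the range of $\varphi$ is $M$-doubling with
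$M=\lceil(4A^2)^{1/\alpha}\rceil$. Indeed, a ball of radius $s$ has its
pre-image in an interval of radius $(As^2)^{1/\alpha}$, and an interval of
radius $(s^2/4A)^{1/\alpha}$ is mapped into a ball of radius $s/2$. By
(\ref{adm2}), Theorem~\ref{thm:loc} applies with $\varphi_j(x)=\varphi(x_j)$.
It gives
\begin{equation}\label{split}
  \gamma\le3\exp(-2^{-20}M^{-8}dr^4)+\frac{\hs{\one_{D\le r}}}{\hs k}\;.
\end{equation}
Rough estimates suffice for the second term.

Choose an integer $m$ such that $\kappa(t)\ge1/2$ for $|t|\le1/m$, and divide
$G^d$ into cubes of side $1/m$. At least half of the mass of $w$ lies in $C_0^d$
or fewer of these cubes, for a constant $C_0$. On $\T^d$ this is clear. On
$\R^d$, half of the mass lies in $\{\sum|x_j|\le2Bd\}$. A cube $(n+[0,1)^d)/m$
that meets this set has $\sum|n_j|\le(2Bm+1)d$, and the number of such
$n\in\mathbb Z^d$ is at most
$e^{(2Bm+1)d}(\sum_{i\in\mathbb Z}e^{-|i|})^d$. Summing over the cubes $I$ and
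using the Schwarz inequality,
\begin{equation}\label{hslow}
  \hs k^2\ge4^{-d}\sum_I\nu(I)^2\ge4^{-d-1}C_0^{-d}\ge c_0^d
\end{equation}
for a constant $c_0>0$.

If $D(x,y)\le r$, then $t=x-y$ satisfies $\sum|t_j|^{\alpha/2}\le\sqrt A\,rd$.
The volume of the set of these $t$ is at most
\[
  e^d\Big(\int_\R\exp\big(-|t|^{\alpha/2}/(\sqrt A\,r)\big)\,dt\Big)^d
  =(C_1r^{2/\alpha})^d\;.
\]
Since $2w(x)w(y)\le w(x)^2+w(y)^2$, it follows that
$\hs{\one_{D\le r}}^2\le(C_1r^{2/\alpha}/\ell)^d$.

Take $r=(\eta\ell)^{\alpha/2}$, where the constant $\eta\in(0,1]$ is so small
that $C_1\eta\le e^{-2}c_0$. The second term of (\ref{split}) is then at most
$e^{-d}$. With $c=2^{-20}M^{-8}\eta^{2\alpha}\le1$ we obtain
\begin{equation}\label{gammabound}
  \gamma\le4\exp(-c\,d\,\ell^{2\alpha})\;.
\end{equation}
Together with (\ref{spec2}), this proves the upper bound and the sufficiency in
Theorem~\ref{thm:main}.

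\subsection{Sharpness}\label{sec:sharp}
Let $P$ be uniform on $[0,1]\times[0,\ell]^{d-1}$ and $Q=1$, so that $w=P$ and
$(P,Q)\in\Class_d(\ell)$. Since $\kappa$ is not constant, there is a function
$f$ on $[0,1]$ with $\int f=0$, $\int f^2=1$ and
\[
  \lambda_*=\iint\kappa(s-t)f(s)f(t)\,ds\,dt>0\;.
\]
Let $m_1$ and $m_2$ be the operator norm and the Hilbert--Schmidt norm of
$\kappa(s-t)$ for the uniform probability on $[0,\ell]$, and let $f_1$ be a
normalized leading eigenfunction. The non-zero $\lambda_n$ are the non-zero
eigenvalues of $k$ compressed to the functions of mean zero. The trial function
$f(x_1)\prod_{j\ge2}f_1(x_j)$ has mean zero. With (\ref{spec1}) this shows that
\begin{equation}\label{trial}
  \lambda_1\ge\lambda_*m_1^{d-1}\;,\qquad
  \Big(\sum_n\lambda_n^2\Big)^{1/2}\le m_2^{d-1}\;.
\end{equation}
Put $\ell_0=(2A)^{-1/\alpha}$. If $\ell\le\ell_0$, then $\kappa(s-t)$ takes
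values in $[1-A\ell^\alpha,1]$ on $[0,\ell]^2$. Its mean there lies between
$1/2$ and $m_1$, and its variance is at most $A^2\ell^{2\alpha}$. Hence
$m_2^2/m_1^2\le1+4A^2\ell^{2\alpha}$. If $\ell>\ell_0$, then $m_2\le1$, while
the indicator of $[0,\ell_0]$ as a trial function gives $m_1\ge\ell_0/2$.

In both cases $m_2/m_1\le\exp(C_2\ell^{2\alpha})$ for a constant $C_2$, so that
\[
  \eps\ge\lambda_*\exp(-C_2\,d\,\ell^{2\alpha})\;.
\]
By (\ref{spec2}) this gives the lower bound. If $d\,\ell_d^{2\alpha}$ stays
bounded along a subsequence, then (\ref{spec2}) also shows that $\Ex e^{iF}$
does not tend to $e^{-1/2}$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\subsection{Finite samples}
For bounded weights the limits in $N$ and $d$ can be taken together. For the
diaphony with uniform $P$, a joint limit of this kind was proved in
\cite{thesis}.

\begin{corollary}\label{cor:finite}
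Let $\kappa$ be admissible of order $\alpha$, and let
$(P_d,Q_d)\in\Class_d(\ell_d)$ with $d\,\ell_d^{2\alpha}\to\infty$. Suppose that
the normalized weights satisfy $|Q_d|\le q_d$, and that $N=N_d$ satisfies
$N\hs k^2/q_d^4\to\infty$. Then $(T_N-E)/\sqrt V$ converges in law to the
standard Gaussian. The condition on $N$ holds whenever $N\ge C^dq_d^4$, for a
constant $C$ depending only on $\kappa$ and $B$.
\end{corollary}

\begin{proof}
Let $H(x,y)=\ip{Q(x)\phi_x-\bar\phi}{Q(y)\phi_y-\bar\phi}$, so that
$T_N=N^{-1}\sum_{i,j}H(X_i,X_j)$ and $|H|\le4q_d^2$. Write $H_{12}=H(X_1,X_2)$.
By (\ref{spec1}) and (\ref{gammabound}), $\Ex H_{12}^2=V/2\sim\hs k^2$. The
diagonal part of $T_N$ has mean $E$ and variance at most $16q_d^4/N=o(V)$.

Hall's theorem \cite[Theorem 1]{Hall} concerns symmetric kernels $H$ that may
vary with $N$ and have mean zero in each argument. It states that
$\sum_{i<j}H(X_i,X_j)$ is asymptotically Gaussian with variance
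$N^2\Ex H_{12}^2/2$, provided that
\[
  \Ex\big(\Ex[H(X_1,X_3)H(X_2,X_3)\,|\,X_1,X_2]\big)^2+N^{-1}\Ex H_{12}^4
  =o\big((\Ex H_{12}^2)^2\big)\;.
\]
A varying PDF is covered by writing each $X_i$ as a function of a uniform
variable. Here the first term is $\sum\lambda_n^4\le\eps^2(V/2)^2$, and the
second is at most $8q_d^4V/N$. Both are $o(V^2)$. The last assertion follows
from (\ref{hslow}).
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{The diaphony}
The example of \cite{vH} has $G=\T$ and $\kappa=c_1/c_1(0)$, where for
$0\le t\le1$
\[
  c_1(t)=1+\sum_{n\ne0}\frac{e^{2\pi int}}{n^2}
  =2\pi^2\big((t-\tfrac12)^2-z^2\big)\;,\qquad
  z^2=\frac1{12}-\frac1{2\pi^2}\;,\quad z>0\;.
\]
This function changes sign, so (\ref{adm2}) requires a look at
\[
  |c_1(t)|=c_1(t)+4\pi^2\big(z^2-(t-\tfrac12)^2\big)_+\;.
\]
For $n\ne0$, its $n$-th Fourier coefficient is
\[
  \frac1{n^2}\Big[1+4z(-1)^n\Big(\frac{\sin y}y-\cos y\Big)\Big]\;,
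  \qquad y=2\pi nz\;.
\]
By the Schwarz inequality, the second term in the square brackets has absolute
value at most
\[
  4z\sqrt{1+y^{-2}}\le\sqrt{16z^2+4/\pi^2}=\sqrt{4/3-4/\pi^2}<1\;.
\]
So the Fourier coefficients $a_n$ of $|\kappa|$ lie between two positive
multiples of $(1+|n|)^{-2}$. In particular $|\kappa|$ is positive definite.
Since $\sum a_n=1$, there is also a constant $L$ such that
\[
  \sum_ma_ma_{n-m}\le2\max_{|m|\ge|n|/2}a_m\le La_n\;.
\]
Put $\delta=(\log2)/L$, and choose $\varphi$ with
$\ip{\varphi(s)}{\varphi(t)}=\delta|\kappa(s-t)|$. Then
$\|\varphi(s)-\varphi(t)\|^2=2\delta(1-|\kappa(s-t)|)$. By the explicit form of
$c_1$, this is bounded above and below by positive multiples of $|s-t|$, and
(\ref{adm1}) holds with $\alpha=1$. The function in (\ref{adm2}) is
\[
  |\kappa|\,e^{\delta(1-|\kappa|)}
  =e^\delta\sum_{m\ge0}\frac{(-\delta)^m}{m!}|\kappa|^{m+1}\;.
\]
The $n$-th Fourier coefficient of $|\kappa|^{m+1}$ lies in $[0,L^ma_n]$, so that
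of this function is at least $e^\delta a_n(2-e^{\delta L})=0$. The diaphony is
therefore admissible of order $1$.

For $Q$ proportional to $1/\sqrt P$ on $S=\{P>0\}$, the density $w$ is uniform
on $S$, and $\int w^2=1/|S|$, where $|S|$ is the volume. For the box of
section~\ref{sec:sharp} this weight is constant. Theorem~\ref{thm:main} now
takes the following form.

\begin{corollary}
For the diaphony with $Q=1/\sqrt P$ there is an absolute constant $c>0$ such
that every PDF on the unit cube satisfies
\[
  \Delta\le16\exp\big(-c\,d\,|S|^{2/d}\big)\;,\qquad S=\{P>0\}\;.
\]
Given $\ell_d\in(0,1]$, the asymptotic TD becomes Gaussian for all sequences of
PDFs with $|S_d|\ge\ell_d^{\,d}$ if and only if $\ell_d\sqrt d\to\infty$. Both
statements also hold for $Q=1$, with $|S|$ replaced by $1/\int P^2$.
\end{corollary}

For instance, the weight $1/\sqrt P$ is not needed for the Gaussian limit if
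$P\le K^d$ for some fixed $K$.

\subsection{The Gaussian kernel}
On $G=\R$ the function $\kappa(t)=\exp(-|t|^\alpha/2)$ is admissible of order
$\alpha$ for every $0<\alpha\le2$. Indeed, there is a map with
$\|\varphi(s)-\varphi(t)\|^2=|s-t|^\alpha$ \cite{Schoenberg}, and the function
in (\ref{adm2}) is then equal to $1$.

We look more closely at $\alpha=2$, with a bandwidth $h$. From here on $|x|$ is
the Euclidean norm.

\begin{theorem}
Let $k(x,y)=\exp(-|x-y|^2/2h^2)$ and $Q=1$. Let the suprema run over all PDFs on
$\R^d$ with $\int P^2\le1$ and $\int|x|^2P\le d$.
\begin{itemize}
\item[(i)] There are absolute constants $c,C>0$ such that, for
$1\le h\le\sqrt d$,
\[
  c\exp(-Cd/h^4)\le\sup_P\Delta\le16\exp(-cd/h^4)\;.
\]
\item[(ii)] If $h\to\infty$ and $d/h^4\to\infty$, then
\[
  \sup_P\frac{\lambda_1^2}{\sum_n\lambda_n^2}
  =\exp\Big(-(1+o(1))\frac d{(2\pi e\,h^2)^2}\Big)\;.
\]
\end{itemize}
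\end{theorem}

\begin{proof}
(i) Rescale $x$ to $x/h$ and apply Theorem~\ref{thm:main} with $\ell=1/h$ and
$B=1$. In the original coordinates, the PDF that gives the lower bound is
uniform on $[0,h]\times[0,1]^{d-1}$. It satisfies both constraints when
$1\le h\le\sqrt d$.

(ii) Put $v_0=1/(2\pi e)$. For the upper bound, fix $0<v<v_0$. We first show
that, for independent $X,Y$ with PDF $P$ and for large $d$,
\begin{equation}\label{smallball}
  \Pr(|X-Y|^2<2vd)\le e^{-c'd}\;,
\end{equation}
where $c'>0$ depends only on $v$. Choose $\delta>0$ with $v<v_0e^{-2\delta}$.
The set $\{P>e^{\delta d}\}$ has probability at most $e^{-\delta d}$, so it
suffices to treat $P_1=P\,\one_{P\le e^{\delta d}}$. By Riesz's inequality
\cite[Theorem 3.7]{LL}, the integral
\[
  \iint_{|x-y|^2<2vd}P_1(x)P_1(y)\,dx\,dy
\]
does not decrease if $P_1$ is replaced by its symmetric decreasing
rearrangement. A convolution of symmetric decreasing functions is symmetric
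decreasing. Since $P_1\le e^{\delta d}$ and $\int P_1\le1$, we may therefore go
on to replace each factor in turn by the uniform PDF on the centred ball of
volume $e^{-\delta d}$. Its radius $\rho$ satisfies
$\rho^2\sim v_0e^{-2\delta}d$. For fixed $\eta>0$, two independent uniform
points of this ball have norms at least $(1-\eta)\rho$ and inner product at most
$\eta\rho^2$, except with exponentially small probability. Taking $\eta$ small
proves (\ref{smallball}).

Now apply Lemma~\ref{lem:widen} with $g=1$, $\Phi(x)=x/h$ and $\Theta$ equal to
$\theta=v/h^2$ times the identity. At the pairs with $|x-y|^2\ge2vd$ we have
$k\le e^{-d\theta^2}k_\Theta$. For the other pairs we use (\ref{smallball})
together with $\hs k\ge e^{-d/h^2}$, which follows from Jensen's inequality. The
result is
\[
  \gamma\le e^{-d\theta^2}(1-\theta^2)^{-d/2}+e^{-c'd/2+d/h^2}
  =\exp\big(-(\tfrac12+o(1))\,dv^2/h^4\big)\;.
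\]
The upper bound follows from $\eps^2\le2\gamma^2$ upon letting $v$ increase to
$v_0$.

For the lower bound, fix $v_0<v<1/2$. Let the coordinates be independent, with
$x_1$ uniform on $[0,h]$ and the others centred Gaussians of variance $v$. Put
$s=v/h^2$. The argument for (\ref{trial}) applies, with $\lambda_*$ independent
of $h$ and with
\[
  m_1=\frac2{1+\sqrt{1+4s}}\;,\qquad m_2=(1+4s)^{-1/4}\;.
\]
Here $m_1$ is the eigenvalue of the positive eigenfunction
$\exp(-m_1t^2/2h^2)$. Expansion gives $\log(m_1^2/m_2^2)=-s^2+O(s^3)$.

To meet the constraint on $\int P^2$, choose $\eta\in(0,1)$ with
$e^\eta\le v/v_0$, and condition on $\sum_{j\ge2}x_j^2\ge(1-\eta)v(d-1)$. On
this event the Gaussian density of $(x_2,\dots,x_d)$ is at most $1$, and the
complement has probability $O(e^{-c''d})$ for some $c''>0$. For large $d$, the
conditioned PDF is therefore bounded by $1$ and has second moment at most $d$.
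Conditioning changes $\Sigma$ by $O(e^{-c''d})$ in Hilbert--Schmidt norm. This
is negligible in (\ref{trial}), because $m_1^d$ and $m_2^d$ are $e^{-o(d)}$.
Hence $\eps^2\ge\exp(-(1+o(1))\,dv^2/h^4)$, and we let $v$ decrease to $v_0$.
\end{proof}

In the range $1\le h\le\sqrt d$, the Gaussian limit thus holds uniformly over
these PDFs exactly when $h=o(d^{1/4})$. At the bandwidth $h=\sqrt d$, further
assumptions on $P$, such as those of \cite{YanZhang}, cannot be avoided.

\section{Conclusion}
For admissible product kernels, the Gaussian limit of the asymptotic TD requires
neither the weight $1/\sqrt P$, nor full support, nor any form of independence.
It holds throughout the class $\Class_d(\ell)$ exactly when
$d\,\ell^{2\alpha}\to\infty$, and the worst-case error is exponentially small in
this quantity. The constant $c$ that the general proof provides is very small,
so the result does not address the numerical observations of \cite{vH} in low
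dimensions. The sample sizes in Corollary~\ref{cor:finite} are sufficient, and
are not claimed to be necessary.

\end{document}
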